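# Optimal Node-Private Estimation of Smooth Graphons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric estimation of an $\alpha$-Hölder graphon from one dense $n$-node graph under node differential privacy, which protects a node together with all of its edges. The best known squared error was $\widetilde O(n^{-\alpha/(1+\alpha)})$. We determine the minimax rate up to logarithmic factors for every $\alpha\in(0,1]$ and every fixed $\varepsilon$. Under $(\varepsilon,\delta)$-privacy with polynomially small $\delta$, the rate is $n^{-r(\alpha)}$, where
$$r(\alpha)=\min\left\{\frac{4\alpha(1+\alpha)}{3+2\alpha},\ \frac{3\alpha}{2+\alpha},\ \max\Big\{\alpha,\frac12\Big\}\right\}.$$
Under pure privacy it is $(\varepsilon n)^{-\alpha}$. Approximate privacy therefore costs only logarithms exactly when $\alpha\ge2/5$, and pure privacy exactly when $\alpha\ge1/2$. Our main estimator adapts a recent idea from user-level privacy: calibrate the noise to deviations from data-dependent centers that are never released.

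## 1 Introduction

*Graphon estimation* is the basic nonparametric problem for network data. A graphon is a symmetric function $W:[0,1]^2\to[0,1]$. Each node $i\in[n]$ receives an unobserved position $x_i$, drawn independently and uniformly from $[0,1]$. Each pair $\{i,j\}$ is then joined independently with probability $W(x_i,x_j)$. Given the resulting graph $G$, the goal is to estimate $W$ in the distance
$$\delta_2^2(W,W'):=\inf_\pi\ \mathbb E\big(W(x,y)-W'(x',y')\big)^2.$$
Here $\pi$ ranges over couplings of two uniform variables, and $(x,x'),(y,y')$ are independent draws from $\pi$. We consider the Hölder class
$$\mathcal H_\alpha:=\{W:\ |W(x,y)-W(x',y)|\le|x-x'|^\alpha\text{ for all }x,x',y\},\qquad 0<\alpha\le1 .$$
The *risk* of an estimator is $\sup_{W\in\mathcal H_\alpha}\mathbb E\,\delta_2^2(\widehat W,W)$.

When nodes are people, the appropriate guarantee is *node differential privacy* (node-DP). Borgs, Chayes and Smith (2015) gave the first node-DP graphon estimator, which fits a model with $k$ blocks. Borgs, Chayes, Smith and Zadik (2018) sharpened its analysis and asked whether its privacy term $k^2\log n/(\varepsilon n)$ is necessary. Chen et al. (2024) obtained the same term in time $n^{\mathrm{poly}(k)}$.

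Balancing this term against the approximation error $k^{-2\alpha}$ gives risk $\widetilde O((\varepsilon n)^{-\alpha/(1+\alpha)})$. To our knowledge, no better bound for $\mathcal H_\alpha$ was known under either pure or approximate privacy, and neither was a matching lower bound.

### 1.1 Our contributions

> **Question 1.** What is the minimax risk for Hölder graphons under $(\varepsilon,\delta)$-node-DP?

**Contribution 1: Optimal rates under approximate privacy.** For fixed $\varepsilon$ and polynomially small $\delta\le\varepsilon^4/n^2$, the answer is $\widetilde\Theta(n^{-r(\alpha)})$, where
$$
r(\alpha)=\begin{cases}
4\alpha(1+\alpha)/(3+2\alpha), & 0<\alpha\le\alpha_*:=(\sqrt{13}-3)/4,\\
3\alpha/(2+\alpha), & \alpha_*\le\alpha\le2/5,\\
1/2, & 2/5\le\alpha\le1/2,\\
\alpha, & 1/2\le\alpha\le1 .
\end{cases}
$$
The last two regimes are sampling error. The second is the cost of hiding the randomness of a node's edges. The first is the cost of hiding how a node's row of $W$ differs from the nearest other rows. It has no counterpart in block models, where the nodes of a block share one row.

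> **Question 2.** What is the minimax risk under pure node-DP?

**Contribution 2: Optimal rates under pure privacy.** The answer is $\widetilde\Theta((\varepsilon n)^{-\alpha})$. The two privacy notions are therefore polynomially separated exactly when $\alpha<1/2$.

**Table 1.** Exponent $r$ in the risk $n^{-r}$, for fixed $\varepsilon$. Larger is better.

| Result | Exponent | $\alpha=\frac1{10}$ | $\alpha=\frac13$ | $\alpha=\frac12$ | $\alpha=1$ |
|---|---|---|---|---|---|
| Borgs et al. (2018), Chen et al. (2024): upper bound | $\alpha/(1+\alpha)$ | $1/11$ | $1/4$ | $1/3$ | $1/2$ |
| **Our matching bounds, pure DP** | $\alpha$ | $1/10$ | $1/3$ | $1/2$ | $1$ |
| **Our matching bounds, approximate DP** | $r(\alpha)$ | $11/80$ | $3/7$ | $1/2$ | $1$ |

**A nonprivate consequence.** Klopp, Tsybakov and Verzelen (2017) proved a nonprivate bound with leading term $n^{-\alpha}$ and conjectured that this term is unavoidable. For dense graphs, our results confirm the conjecture when $\alpha\ge1/2$ and refute it when $\alpha<1/2$.

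**Scope.** We treat dense graphs. Like the estimators of Borgs et al., ours are not computationally efficient. The dependence on $\varepsilon$ is tight under pure privacy, and under approximate privacy when $\alpha\le\alpha_*$. Otherwise we claim tightness only for fixed $\varepsilon$. The appendices contain the full proofs.

### 1.2 Challenges and techniques

#### 1.2.1 Approximate privacy

We start from the *fused* estimator of Lowy (2026) for user-level privacy. It computes a center from the private data and keeps that center internal. It releases only an average, with noise scaled to a user's deviation from the center. A stability argument shows that these deviations stay small although the data are reused.

We regard a node as a user whose samples are its edges. Two obstacles arise.

**There is no common center.** The rows of $W$ vary continuously. If we group nodes into $k$ cells and center each node at the mean of its cell, the deviations are of order $k^{-\alpha}$, and this is too large. We instead center each node at a *twin*, a node whose position is within $\widetilde O(1/n)$ of its own. The deviation falls to $\widetilde O(n^{-\alpha})$. These centers are never released or even computed. After random subsampling, deleting a node is indistinguishable from exchanging it for a twin.

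**There is no public coordinate system.** A row is indexed by other private nodes. We need an internal partition of the nodes whose law barely changes under a twin exchange. Counts of common neighbors estimate inner products of distinct rows, but they do not estimate row norms. We use an entropic transport plan from the node set to itself. It does not depend on the missing norms, and strict concavity makes it stable. As in Lowy's analysis, stability then lets us treat a node's edges as independent of the partition.

**Lower bound.** We apply Gaussian fingerprinting twice. In one application the records are the edge lists of nodes. In the other they are tiny perturbations of $W$, each of which is visible to only $O(1/\varepsilon)$ nodes.

#### 1.2.2 Pure privacy

We score a block matrix by the number of nodes that must be deleted for it to fit the rest of the graph. One run of the exponential mechanism fits most blocks. The remaining blocks can be repaired using a much smaller candidate set, so their number falls geometrically over the rounds.

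## 2 Preliminaries

Assume $1/n\le\varepsilon\le1$ and $\delta\le1/2$. Constants may depend on $\alpha$. The notation $\widetilde O$ hides powers of $\log(n/\delta)$, or of $\log n$ when $\delta=0$.

Let $A$ be the adjacency matrix, let $\Theta_{ij}=W(x_i,x_j)$ for all $i,j$, and let $\Xi=A-\Theta$. For a symmetric matrix $M$, write $W_M$ for the step function with equal steps and values $M$.

For probability laws $P,Q$, define
$$D_\varepsilon(P,Q):=\sup_E\max\{P(E)-e^\varepsilon Q(E),\ Q(E)-e^\varepsilon P(E)\}.$$

**Definition 2.1 (Node-DP).** An algorithm is $(\varepsilon,\delta)$-node-DP if its output laws satisfy $D_\varepsilon\le\delta$ on any two graphs on $[n]$ that differ only in edges incident to one node. It is *pure* if $\delta=0$.

Privacy must hold for all graphs. The graphon model is used only for accuracy.

The divergence $D_\varepsilon$ is jointly convex and does not increase under post-processing. If $\varepsilon=\sum_i\varepsilon_i$, then
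$$D_\varepsilon(P_0,P_t)\le e^\varepsilon\sum_{i=1}^tD_{\varepsilon_i}(P_{i-1},P_i).\tag{1}$$

**Lemma 2.2 (Standard estimates).**

(a) With probability $1-O(n^{-2})$ the positions are *regular*: every subinterval of $[0,1]$ of length $t\ge C\log n/n$ contains at least $tn/4$ of them.

(b) Fix the positions, and fix at most $(n+1)^n$ subspaces of $\mathbb R^{n\times n}$, each of dimension at most $q$. With probability at least $1-e^{-n}$, the projection of $\Xi$ on each of them has squared Frobenius norm $O(q+n\log n)$.

(c) For $W\in\mathcal H_\alpha$,
$$\mathbb E\,\delta_2^2(W_\Theta,W)\lesssim\min\{n^{-\alpha},\ (n^{-1/2}+n^{-2\alpha})\log n\}.$$

## 3 Estimation under approximate privacy

### 3.1 Upper bound: Internal Partition, Fused Release

**Theorem 3.1 (Approximate-DP upper bound).** For every $\alpha\in(0,1]$ and $\delta>0$, there is an $(\varepsilon,\delta)$-node-DP estimator with risk $\widetilde O((\varepsilon n)^{-r(\alpha)})$.

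For $\alpha\ge1/2$ this follows from Theorem 4.1. We treat $\alpha\le1/2$ and $\varepsilon=1$ here. Smaller $\varepsilon$ is handled by subsampling.

Set $L=\lceil10\log(n/\delta)\rceil$ and $\ell=C_1L^2$, where $C_1$ is a large integer constant. We may assume $n\ge\ell^{20}$, since otherwise a constant output meets the bound. Define
$$k=\Big\lfloor\min\big\{n^{\frac{2+2\alpha}{3+2\alpha}},\,n^{\frac3{4+2\alpha}}\big\}\Big\rfloor,\qquad s=\Big\lfloor\frac n{20k}\Big\rfloor,\qquad \eta=\ell^5(k^{-\alpha}+n^{-1/4}),$$
$$\omega=(2\ell^4/n)^\alpha,\qquad \sigma=4\ell^2\big(\omega\sqrt{sn}+\sqrt{\ell n}\big).$$
Since $n/k\ge n^{1/4}\ge\ell^5$, we have $s\ge\ell^4$ and $\omega\le k^{-\alpha}\le\ell^{-5}\eta$. To *abort* means to return the zero graphon.

**Algorithm 1: Base estimator $\mathcal B$.** The input is an induced subgraph $G[S]$ with $m$ nodes. Abort if $m<s$. Otherwise order the nodes uniformly at random.

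1. For $i\ne j$, compute $K_{ij}=m^{-1}\sum_{l\in S}A_{il}A_{jl}$.
2. Let $P$ maximize $\sum_{i\ne j}P_{ij}(2K_{ij}/\eta^2-\log P_{ij})$ over symmetric nonnegative matrices with zero diagonal and unit row sums. Set $F_{ij}=\sqrt{P_{ij}}$.
3. Set $Y=F\Gamma+\Gamma'/10$, where $\Gamma,\Gamma'\in\mathbb R^{m\times\ell^2}$ have independent standard Gaussian entries. *Link* $i$ and $j$ if $\|Y_i-Y_j\|\le\ell$. Abort if some node is linked to fewer than $s$ nodes, counting itself.
4. Choose a maximal set of nodes whose link neighborhoods are disjoint. These neighborhoods start the clusters. Add every remaining node to the cluster of a chosen node within two links of it. Cut each cluster into *cells* with sizes in $[s,2s)$, and let $Z$ be the node–cell incidence matrix.
5. Add independent $\mathcal N(0,\sigma^2)$ noise to the entries of $Z^\top AZ$. Divide entry $(a,b)$ by $|a||b|$, symmetrize, and clip to $[0,1]$. Return the step graphon with these values and step lengths $|a|/m$.

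The objects $P$, $Y$ and $Z$ stay internal.

For $V\subseteq[n]$, let $\mathcal M(V)$ be the law of $\mathcal B(G[S])$ when $S$ is a uniformly random subset of $V$. Call $V$ *stable* if $|V|\ge n-L$ and
$$D_{1/4}(\mathcal M(V'),\mathcal M(V''))\le\delta/10\quad\text{for all }V',V''\subseteq V\text{ with }|V'|,|V''|\ge n-3L .$$

**Algorithm 2: Private estimator.**

1. Let $V$ be a largest stable set, and let $h(G)=n-|V|$. If no set is stable, let $h(G)=L+1$.
2. Abort if $h(G)+\mathrm{Lap}(2)>L/2$ or no set is stable.
3. Return a draw from $\mathcal M(V)$.

**Privacy proof sketch.** The score $h$ has sensitivity one. Stable sets of two neighboring graphs share a large subset on which the graphs agree, and both output laws are close to the law on that subset.

**Utility proof sketch.** Call a quantity *negligible* if it is at most $n^{O(1)}e^{-\ell}$. Call $S$ *spread* if every subinterval of length $1/k$ contains at least $s$ positions from $S$. Such a set has $m\ge n/40$. Nodes $u,u'$ are *twins* if $|x_u-x_{u'}|\le2\ell^4/n$. Define the row distance by
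$$d(i,j)^2=\frac1m\sum_{l\in S}(\Theta_{il}-\Theta_{jl})^2 .$$

**Step 1: The internal partition is accurate.**

**Lemma 3.2.** Fix the positions and a spread set $S$. Except with negligible probability, $\mathcal B(G[S])$ does not abort and every cell has $d$-diameter at most $8\ell\eta$.

**Step 2: The release hides a twin exchange.**

**Lemma 3.3.** Fix the positions and twins $u\in S$, $u'\notin S$. If $S$ and $S'=(S\setminus\{u\})\cup\{u'\}$ are spread, then $\mathbb E_G\,D_{1/\ell}(\mathcal B(G[S]),\mathcal B(G[S']))$ is negligible.

**Step 3: Subsampling turns deletions into twin exchanges.**

**Lemma 3.4.** With probability $1-O(1/n)$, the set $[n]$ is stable.

These steps give the risk bound
$$\widetilde O\Big(k^{-2\alpha}+n^{-1/2}+\frac{k^3}{n^{2+2\alpha}}+\frac{k^4}{n^3}\Big).\tag{2}$$
Our choice of $k$ makes each of the last two terms at most $k^{-2\alpha}$.

### 3.2 Matching lower bound

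**Theorem 3.5 (Approximate-DP lower bound).** Let $\delta\le\varepsilon^4/n^2$ and let $n$ be sufficiently large. Every $(\varepsilon,\delta)$-node-DP estimator has risk
$$\gtrsim\ \frac{(\varepsilon n)^{-4\alpha(1+\alpha)/(3+2\alpha)}}{(\log n)^{2\alpha}}+(\varepsilon^2n^3)^{-\alpha/(2+\alpha)}+n^{-\max\{\alpha,1/2\}}.$$
The last term is a lower bound for nonprivate estimators as well.

**Proof overview.** We encode $k^2$ Gaussian parameters in bumps of height about $k^{-\alpha}$. Any estimator that resolves these bumps must carry $\Omega(k^2)$ nats of information about the parameters. Fingerprinting limits the Fisher information of a private output, and the Gaussian log-Sobolev inequality turns this into a limit on mutual information. For the last term, we move mass $n^{-1/2}$ along a curve that is rough at every scale.

## 4 Estimation under pure privacy

**Theorem 4.1 (Optimal pure-DP rate).** The minimax risk under $(\varepsilon,0)$-node-DP is $\widetilde\Theta((\varepsilon n)^{-\alpha})$.

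In this section, set $k=\lfloor c\sqrt{\varepsilon n}/\log^{3/2}n\rfloor$ for a small constant $c$. If $k=0$, a constant output suffices. Discard fewer than $k$ nodes, chosen by index, so that $s=n/k$ is an integer. Set
$$T=\lceil\log_2n\rceil+1,\qquad \eta_0=C\big(k^{-\alpha}+\sqrt{\log n/n}\big).$$

For $U\subseteq[n]$, let $\|\cdot\|_U$ be the Frobenius norm on $U\times U$. Let $\widehat\Theta^U$ minimize $\|A-M\|_U$ over matrices $M$ that are block-constant for a partition of $U$ into at most $k$ parts. Ties are broken using $G[U]$ only.

For a $k\times k$ matrix $B$ and a labeling $z:U\to[k]$, write $(B_z)_{ij}=B_{z_iz_j}$. Define the score $f_t(B)$ as the least value of $n-|U|$ over pairs $(U,z)$ such that each label is used at most $s$ times and
$$\|B_z-\widehat\Theta^{U'}\|_{U'}\le nt\qquad\text{for every }U'\subseteq U .$$

Let $\mathcal C(B,m)$ consist of the matrices obtained from $B$ by permuting its rows, separately permuting its columns, and then overwriting at most $m$ rows and $m$ columns with values in $\{0,1/n,\dots,1\}$.

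**Algorithm 3: Iterative repair.** Start with $B_0=0$, $m_0=k$ and $t_0=0$. For $j=1,\dots,T$:

1. Draw $B_j$ from $\mathcal C(B_{j-1},m_{j-1})$ with probability proportional to $\exp(-\varepsilon f_{t_{j-1}+\eta_0}(B)/(2T))$.
2. Set $m_j=\lfloor(m_{j-1}+1)/4\rfloor$ and $t_j=(1+1/T)(t_{j-1}+2\eta_0)$.

Return $W_B$ for $B=(B_T+B_T^\top)/2$.

**Proof overview.** We maintain that $B_j$ is accurate apart from $m_j$ rows and columns. The next candidate set has log-size $\widetilde O((m_j+1)k)$. The next draw therefore misses only $\widetilde O((m_j+1)k/\varepsilon)$ nodes, and these fill at most $(m_j+1)/4$ blocks.

## 5 Conclusion

We determined the minimax rates, up to logarithms, for node-private estimation of Hölder graphons from dense graphs. Three questions remain open: the rates for sparse graphs, the exact dependence on $\varepsilon$ under approximate privacy when $\alpha>\alpha_*$, and the best rates attainable in polynomial time.

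## References

- Aras, Lee, Pananjady, Courtade (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT.
- Asi, Duchi (2020). Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS.
- Assouad (1983). Plongements lipschitziens dans $\mathbb R^n$. Bull. Soc. Math. France.
- Borgs, Chayes, Smith (2015). Private graphon estimation for sparse graphs. arXiv:1506.06162.
- Borgs, Chayes, Smith, Zadik (2018). Revealing network structure, confidentially: Improved rates for node-private graphon estimation. arXiv:1810.02183.
- Cai, Wang, Zhang (2023). Score attack: A lower bound technique for optimal differentially private learning. Preprint.
- Chen, Ding, d'Orsi, Hua, Liu, Steurer (2024). Private graphon estimation via sum-of-squares. arXiv:2403.12213.
- Dwork, Lei (2009). Differential privacy and robust statistics. STOC.
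- Fournier, Guillin (2015). On the rate of convergence in Wasserstein distance of the empirical measure. Probab. Theory Related Fields.
- Gehrke, Hay, Lui, Pass (2012). Crowd-blending privacy. CRYPTO.
- Ghazi, Kamath, Kumar, Manurangsi, Meka, Zhang (2023). User-level differential privacy with few examples per user. NeurIPS.
- Kamath, Li, Singhal, Ullman (2019). Privately learning high-dimensional distributions. COLT.
- Klopp, Tsybakov, Verzelen (2017). Oracle inequalities for network models and sparse graphon estimation. arXiv:1507.04118.
- Klopp, Zadik (2026). Node-private community detection in stochastic block models. arXiv:2604.09078.
- Kohli, Laskowski (2023). Differential privacy for black-box statistical analyses. PoPETs.
- Landa, Coifman, Kluger (2021). Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. SIAM J. Math. Data Sci.
- Lowy (2026). Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460.
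- Marchis, Klopp, Loh, Zadik (2026). Near-optimal node-private community estimation in polynomial-time. arXiv:2607.09441.
- McSherry, Talwar (2007). Mechanism design via differential privacy. FOCS.
- Tsfadia, Cohen, Kaplan, Mansour, Stemmer (2022). FriendlyCore: Practical differentially private aggregation. ICML.
- Zhang, Levina, Zhu (2017). Estimating network edge probabilities by neighbourhood smoothing. Biometrika.

# Appendix

## A Additional comparisons

**Nonprivate estimation.** Klopp et al. (2017, Corollary 2.7) estimate $\Theta$ with mean squared entrywise error $O(n^{-2\alpha/(1+\alpha)}+\log n/n)$. With Lemma 2.2(c), this gives nonprivate exponent at least $\min\{2\alpha/(1+\alpha),\max\{\alpha,1/2\}\}$. That exceeds $r(\alpha)$ for $\alpha<2/5$ and exceeds $\alpha$ for $\alpha<1/2$. In these ranges, approximate and pure privacy respectively have a polynomial cost.

**Other node-private results.** Borgs et al. (2018) use concentration of degrees to reduce the noise needed for the density of an Erdős–Rényi graph. Chen et al. (2024, Theorem 1.4) show that pure privacy requires $n\gtrsim k^2/\varepsilon$ for block models. Our pure lower bound is a smooth version of theirs. Klopp and Zadik (2026) and Marchis et al. (2026) study recovery of node labels, which is a different task.

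**Sources of the tools.**

- The internal center and the use of stability for reused data follow Lowy (2026), who builds on FriendlyCore (Tsfadia et al., 2022).
- Algorithm 2 is a propose-test-release scheme (Dwork and Lei, 2009), in the deletion-based form of Kohli and Laskowski (2023) and Ghazi et al. (2023).
- Hiding a person among similar people by subsampling appears in Gehrke et al. (2012).
- Zhang et al. (2017) use common neighbors to compare rows. Landa et al. (2021) show that doubly stochastic normalization with zero diagonal cancels unknown pointwise offsets in squared distances.
- Lemma C.2 combines fingerprinting in its score form (Kamath et al., 2019; Cai et al., 2023) with the log-Sobolev argument of Aras et al. (2019).
- Algorithm 3 uses the exponential mechanism (McSherry and Talwar, 2007) with a score of inverse-sensitivity type (Asi and Duchi, 2020). Its analysis views $\delta_2$ through doubly stochastic matrices, as do Chen et al. (2024).

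## B Proof of Lemma 2.2

(a) Split $[0,1]$ into equal pieces of length between $C\log n/(8n)$ and $C\log n/(4n)$. By Chernoff's bound, with probability $1-O(n^{-2})$ each piece receives at least half its expected count. An interval of length $t\ge C\log n/n$ contains pieces of total length at least $t/2$.

(b) The diagonal of $\Xi$ has norm at most $\sqrt n$. By Hoeffding's inequality, the inner product of its off-diagonal part with a fixed unit matrix is $O(1)$-subgaussian. Take a union bound over a $1/2$-net of size $5^q$ in the unit sphere of each subspace.

(c) Any coupling $(x,x')$ of the uniform law with the empirical law of the positions gives $\delta_2^2(W_\Theta,W)\le4\,\mathbb E|x-x'|^{2\alpha}$. The monotone coupling has expected squared displacement $O(1/n)$, so Jensen's inequality gives $O(n^{-\alpha})$.

For the second bound we use Fournier and Guillin (2015, Theorem 1). For a law on $[0,1]$, the expected optimal transport cost $|x-x'|^p$ to its empirical law is $O(n^{-1/2})$ if $p>1/2$, $O(n^{-1/2}\log n)$ if $p=1/2$, and $O(n^{-p})$ if $0<p<1/2$. Take $p=2\alpha$. ∎

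## C Proofs for Section 3

### C.1 Upper bound

For Gaussians whose means are $\rho$ standard deviations apart, the privacy loss has law $\mathcal N(\rho^2/2,\rho^2)$. For large $\ell$, it follows that
$$\|\mu-\mu'\|\le\tau/\ell^2\ \Longrightarrow\ D_{1/(2\ell)}\big(\mathcal N(\mu,\tau^2I),\mathcal N(\mu',\tau^2I)\big)\le e^{-\ell}.\tag{3}$$

#### C.1.1 Proof of Lemma 3.2

Write $\langle f,g\rangle_S=m^{-1}\sum_{l\in S}f_lg_l$. For $l\notin\{i,j\}$, the products $A_{il}A_{jl}$ are independent with means $\Theta_{il}\Theta_{jl}$. By Hoeffding's inequality, except with negligible probability,
$$|K_{ij}-\langle\Theta_i,\Theta_j\rangle_S|\lesssim\sqrt{\ell/n}\qquad\text{for all }i\ne j.\tag{4}$$
Assume (4). The maximizer $P$ is positive off the diagonal, because the entropy has infinite slope at zero. Stationarity gives numbers $a_i$ with
$$\log P_{ij}=2K_{ij}/\eta^2+a_i+a_j.\tag{5}$$
Now $2\langle\Theta_i,\Theta_j\rangle_S=\|\Theta_i\|_S^2+\|\Theta_j\|_S^2-d(i,j)^2$, and $\eta^2\ge\ell^{10}/\sqrt n$. Absorbing the norms into the $a_i$, we obtain weights $w_i>0$ with
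$$P_{ij}=w_iw_jH_{ij},\qquad |\log H_{ij}+d(i,j)^2/\eta^2|\le\ell^{-5}.$$

Call distinct nodes $i,i'$ *near* if $|x_i-x_{i'}|\le1/k$. Then $d(i,i')\le\ell^{-5}\eta$ and $H_{ii'}\in[1/2,2]$. Since $S$ is spread, every node is near at least $s-1$ others.

Let $i,i'$ be near and let $j\notin\{i,i'\}$. If $d(i',j)\le\ell\eta$, then $|d(i,j)^2-d(i',j)^2|\le3\ell^{-4}\eta^2$. Otherwise $H_{i'j}\le\zeta:=2e^{-\ell^2}$. In both cases, with $\kappa=O(\ell^{-4})$,
$$H_{i'j}\le(1+\kappa)H_{ij}+\zeta.\tag{6}$$
Multiply by $w_j$ and sum over $j$. Since the rows of $P$ sum to one,
$$1/w_{i'}\le2w_i+(1+\kappa)/w_i+n\zeta w_{\max}.\tag{7}$$

**The plan is local.** Take $i$ with $w_i=w_{\max}=:w$. Then (7) gives $w_{i'}\ge w/(3w^2+2)$ for every $i'$ near $i$. Summing row $i$ over these nodes,
$$1\ge\frac{s-1}2\cdot\frac{w^2}{3w^2+2}.$$
Hence $w^2\lesssim1/s$, and
$$P_{ij}\lesssim s^{-1}e^{-d(i,j)^2/\eta^2}.\tag{8}$$

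**Near nodes have close rows of $F$.** For near $i,i'$, multiplying (7) by $w_i$ gives $w_i/w_{i'}\le1+O(\ell^{-4})$. Apply (6) with $i$ and $i'$ interchanged to get $P_{ij}\le(1+O(\ell^{-4}))P_{i'j}+\zeta$ for $j\notin\{i,i'\}$. Also $P_{ii'}\lesssim1/s$. Therefore
$$\|F_i-F_{i'}\|^2\le2\sum_j(P_{ij}-P_{i'j})_+\le1/10.$$

**Distant nodes have almost orthogonal rows.** Suppose $d(i,i')>2\ell\eta$. Every $j$ is at distance more than $\ell\eta$ from $i$ or from $i'$. By (8), $\langle F_i,F_{i'}\rangle\le ne^{-\ell^2/2}$. The rows of $F$ are unit vectors, so $\|F_i-F_{i'}\|^2\ge1.9$.

**The partition.** Given $F$, the variable $\|Y_i-Y_{i'}\|^2$ has law $(\|F_i-F_{i'}\|^2+1/50)\,\chi^2_{\ell^2}$. Except with negligible probability, all these $\chi^2$ variables lie in $[3\ell^2/4,\,4\ell^2/3]$. Then near nodes are linked, and linked nodes have $d\le2\ell\eta$.

The algorithm thus does not abort, and every cluster has at least $s$ nodes. By maximality, every node is within two links of a chosen node. Any two nodes of a cluster are within four links of each other, which gives the diameter bound. ∎

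#### C.1.2 Proof of Lemma 3.3

Couple the orderings so that $u'$ takes the place of $u$, and use the index $u$ for this place in both runs. Primes denote the run on $S'$.

**Stability of the plan.** Assume (4) for both runs. Define the symmetric matrix
$$\Delta_{ij}=\frac2{\eta^2}\Big(K_{ij}-K'_{ij}-\mathbf 1\{u\in\{i,j\}\}\,\langle\Theta_u-\Theta_{u'},\Theta_u\rangle_S\Big),\qquad i\ne j.$$
The rows and columns of $P-P'$ sum to zero, so terms of the form $b_i+b_j$ are orthogonal to it. By (5),
$$\sum_{i\ne j}(P_{ij}-P'_{ij})(\log P_{ij}-\log P'_{ij})=\sum_{i\ne j}(P_{ij}-P'_{ij})\Delta_{ij}.$$
The left side is at least $4\|F-F'\|_F^2$, because $(p-q)\log(p/q)\ge4(\sqrt p-\sqrt q)^2$. On the right, factor $P_{ij}-P'_{ij}=(F_{ij}-F'_{ij})(F_{ij}+F'_{ij})$ and apply Cauchy–Schwarz. This gives
$$\|F-F'\|_F^2\le\frac18\sum_{i\ne j}(P_{ij}+P'_{ij})\Delta_{ij}^2.\tag{9}$$

If $i,j\ne u$, then $|K_{ij}-K'_{ij}|\le1/m$. These entries contribute $O(1/(n\eta^4))=O(\ell^{-20})$ to (9).

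Since $u$ and $u'$ are twins, $\|\Theta_u-\Theta_{u'}\|_\infty\le\omega$. Changing $S$ to $S'$ alters an inner product by at most $1/m$. So (4) gives
$$\eta^2|\Delta_{uj}|\lesssim|\langle\Theta_u-\Theta_{u'},\Theta_j-\Theta_u\rangle_S|+\sqrt{\ell/n}\le\omega\,d(u,j)+\sqrt{\ell/n}.$$
If $d(u,j)\le2\ell\eta$, then $|\Delta_{uj}|\lesssim\ell^{-4}$. Otherwise the corresponding distance in the second run is at least $d(u,j)-\omega-m^{-1/2}\ge\ell\eta$. In that case (8) gives $P_{uj}+P'_{uj}\lesssim e^{-\ell^2}$, while $|\Delta_{uj}|\lesssim n$.

Substituting in (9) yields $\|F-F'\|_F\lesssim\ell^{-4}$.

**Stability of the partition.** By Gaussian concentration, $\|(F-F')\Gamma\|_F\lesssim\ell\|F-F'\|_F\lesssim\ell^{-3}$ except with negligible probability. Condition on $\Gamma$ and apply (3) to the noise $\Gamma'/10$. The partition, including the decision to abort, is a function of $Y$. Hence
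$$\mathbb E_G\,D_{1/(2\ell)}(Z,Z')\ \text{ is negligible}.\tag{10}$$

**Sensitivity of the release.** Fix a partition $Z$, and restrict the rows of $u$ and $u'$ to $S\setminus\{u\}$. Exchanging $u$ for $u'$ changes $Z^\top AZ$ by at most $2\|Z^\top(A_u-A_{u'})\|$ in Frobenius norm. Cells have fewer than $2s$ nodes, so
$$\|Z^\top(\Theta_u-\Theta_{u'})\|\le\omega\sqrt{2sn}.$$
Call $Z$ *bad for* $v\in\{u,u'\}$ if $\|Z^\top\Xi_v\|>\sqrt{\ell n}$. If $Z$ is bad for neither node, the change is at most $\sigma/\ell^2$.

By Hoeffding's inequality in each cell, a partition independent of $\Xi_v$ is bad for $v$ with negligible probability. The partition $Z$ is independent of $\Xi_{u'}$, and $Z'$ is independent of $\Xi_u$. For the remaining dependent pair,
$$\Pr(Z\text{ bad for }u)\le2\Pr(Z'\text{ bad for }u)+\mathbb E_G\,D_{1/(2\ell)}(Z,Z'),$$
which is negligible by (10).

Finally, consider the hybrid run that takes its partition from $G[S]$ and its edge counts from $G[S']$. By (3) and convexity, its expected $D_{1/(2\ell)}$ from the first run is negligible. By (10) and post-processing, so is its expected $D_{1/(2\ell)}$ from the second run. Apply (1). ∎

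#### C.1.3 Proof of Lemma 3.4

Condition on regular positions. Split $[0,1]$ into $\lfloor n/\ell^4\rfloor$ equal intervals. The nodes in one interval form a *class*, and any two of them are twins.

Fix $V$ with $|V|\ge n-3L$ and fix $u\in V$. The class of $u$ has $N\ge\ell^4/5$ members in $V$. Let $M_c$ and $M'_c$ be the laws $\mathcal M(V)$ and $\mathcal M(V\setminus\{u\})$ conditioned on sampling exactly $c$ members of this class. Let $b_N$ be the mass function of $\mathrm{Bin}(N,1/2)$. Then
$$\mathcal M(V)=\sum_cb_N(c)M_c,\qquad \mathcal M(V\setminus\{u\})=\sum_cb_{N-1}(c)M'_c.$$
We compare both laws with $\mathcal M^\circ=\sum_cb_{N-1}(c)M_c$.

The ratio $b_N(c)/b_{N-1}(c)=N/(2(N-c))$ is $1+O(\ell^{-3/2})$ when $|c-N/2|\le2\sqrt{\ell N}$. The other values of $c$ have negligible mass under both binomials. So $D_{1/\ell}(\mathcal M(V),\mathcal M^\circ)$ is negligible.

Next, draw the sample $S$ that underlies $\mathcal M^\circ$. If it contains $u$, replace $u$ by a uniformly random unsampled member of its class in $V$. One exists because $c\le N-1$. The result $S'$ is a uniformly random subset of $V\setminus\{u\}$, and $(S,S')$ is independent of the edges.

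Every interval of length $1/k$ contains at least $n/(5k)$ nodes of $V\setminus\{u\}$. By Chernoff's bound, each contains at least $s+1$ nodes of $S'$, except with negligible probability. Both samples are then spread. Lemma 3.3, convexity and (1) show that
$$\mathbb E_G\,D_{2/\ell}\big(\mathcal M(V),\mathcal M(V\setminus\{u\})\big)\ \text{ is negligible}.$$

There are at most $n^{3L+2}$ pairs $(V,u)$. For large $C_1$, the sum of these divergences over all pairs has expectation at most $\delta/(100n)$. By Markov's inequality, it is at most $\delta/100$ with probability at least $1-1/n$.

Any two sets of size at least $n-3L$ are joined through $[n]$ by at most $6L$ insertions and deletions, and this path uses each pair at most twice. Since $12L/\ell\le1/4$, inequality (1) shows that $[n]$ is stable. ∎

#### C.1.4 Proof of Theorem 3.1

**Privacy.** Let $G,G'$ differ at node $u$. If $V$ is stable for $G$ and $|V|>n-L$, then $V\setminus\{u\}$ is stable for $G'$. Hence $|h(G)-h(G')|\le1$.

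Suppose one score equals $L+1$. Then both are at least $L$, so both runs abort except with probability at most $e^{-L/4}\le\delta$.

Otherwise both graphs have stable sets $V,V'$. The set $(V\cap V')\setminus\{u\}$ has at least $n-3L$ nodes and induces the same subgraph in $G$ and $G'$. By (1), the two laws in Step 3 satisfy $D_{1/2}\le\delta$. The test is $(1/2,0)$-DP, so Algorithm 2 is $(1,\delta)$-node-DP.

**Utility.** By Lemma 3.4, with probability $1-O(1/n)$ we have $h(G)=0$ and the test passes. The loss is at most one, so it suffices to bound the risk of $\mathcal M([n])$.

With probability $1-O(1/n)$, the sample $S$ is spread and the conclusions of Lemmas 3.2 and 2.2(b) hold. We apply the latter to the spaces of block-constant matrices for partitions of $S$ into at most $40k$ cells.

Restrict all matrices to $S$, and let $\Pi$ be the projection onto vectors constant on cells. Then
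$$\|\Theta-\Pi\Theta\Pi\|_F\le2\|(I-\Pi)\Theta\|_F\le16m\ell\eta,\qquad \|\Pi\Xi\Pi\|_F^2\lesssim k^2+n\log n .$$
Before clipping, the estimate is $\Pi A\Pi$ plus noise with entrywise variance at most $\sigma^2/s^4$. Clipping cannot increase the error. The expected squared distance to $W_\Theta$ is therefore
$$O\Big(\ell^2\eta^2+\frac{k^2+n\log n}{n^2}+\frac{\sigma^2}{s^4}\Big).$$
Here $\sigma^2/s^4=\widetilde O(k^3n^{-2-2\alpha}+k^4n^{-3})$ and $k^2/n^2\le k^4/n^3+1/n$.

The set $S$ is independent of the positions, so Lemma 2.2(c) applies to it. It contributes $\widetilde O(n^{-1/2}+n^{-2\alpha})$, and $n^{-2\alpha}\le k^{-2\alpha}$. This proves (2), which is $\widetilde O(n^{-r(\alpha)})$ for $\alpha\le1/2$.

**General $\varepsilon$.** Run the $(1,\delta)$-DP estimator on the subgraph induced by a uniformly random ordered list of $\lfloor\varepsilon n/2\rfloor$ distinct nodes. This subgraph follows the same graphon model, which gives the risk bound.

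For privacy, let $q\le\varepsilon/2$ be the probability that the changed node $u$ is sampled. Fix an output event. Let $p_1,p'_1$ be its probabilities under $G,G'$ given that $u$ is sampled, and let $p_0$ be its common probability otherwise. Replacing $u$ by a random unsampled node changes one node of the subgraph, so $p_1\le e\min\{p_0,p'_1\}+\delta$. Therefore
$$qp_1+(1-q)p_0\le\big(1+q(e-1)\big)\big(qp'_1+(1-q)p_0\big)+\delta,$$
and $1+q(e-1)\le e^\varepsilon$. ∎

### C.2 Matching lower bound

#### C.2.1 Lower-bound ingredients

In this subsection $k$ is a free parameter. Split $[0,1/2]$ into equal intervals $I_1,\dots,I_k$, and split $[1/2,1]$ into equal intervals $J_1,\dots,J_k$. Let $\varphi$ vanish at the endpoints of each interval, equal one on its middle half, and be linear in between. Then $\varphi$ is $8k$-Lipschitz.

Given functions $f_{ab}$ on $I_a$, define
$$W(x,y)=W(y,x)=\frac12+\frac{k^{-\alpha}}{20}\,\varphi(x)\varphi(y)\sin f_{ab}(x),\qquad x\in I_a,\ y\in J_b,\tag{11}$$
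and let $W=1/2$ elsewhere.

If $|f_{ab}(x)-f_{ab}(x')|\le2(k|x-x'|)^\alpha$, then $W\in\mathcal H_\alpha$. Indeed, within one rectangle the Hölder constant in each variable is at most $1/2$, and $W=1/2$ on the boundary of every rectangle.

Let $\theta\in\mathbb R^{k\times k}$ have independent standard Gaussian entries. Write $W_\theta$ for (11) with $f_{ab}\equiv\theta_{ab}$.

**Lemma C.1 (Accuracy requires information).** There are constants $c_0\in(0,1)$ and $k_0$ such that, if $k\ge k_0$ and $I(\theta;\widehat W)\le k^2/100$, then
$$\Pr\big(\delta_2(\widehat W,W_\theta)\le c_0k^{-\alpha}\big)\le1/4.$$

*Proof.* Fix a graphon $\widehat W$, and let $E$ be the set of $\theta$ with $\delta_2(\widehat W,W_\theta)\le c_0k^{-\alpha}$. We first show that $\Pr(E)\le e^{-k^2/16}$.

Fix any $\theta'\in E$. Every $\theta\in E$ admits a coupling between $W_\theta$ and $W_{\theta'}$ of cost at most $5c_0^2k^{-2\alpha}$. For each $a$, draw $x'_a$ from this coupling conditioned on $x$ lying in the middle half of $I_a$. Independently draw $y'_b$ in the same way for each $J_b$. Each middle half has length $1/(4k)$, so some outcome satisfies
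$$\frac1{16k^2}\sum_{a,b}\Big(\frac12+\frac{k^{-\alpha}}{20}\sin\theta_{ab}-W_{\theta'}(x'_a,y'_b)\Big)^2\le5c_0^2k^{-2\alpha}.$$
The function $W_{\theta'}$ is $k^{1-\alpha}$-Lipschitz in each variable. Round the $2k$ points to multiples of $c_0/k$. We obtain
$$\sum_{a,b}(\sin\theta_{ab}-t_{ab})^2\le Cc_0^2k^2$$
for one of at most $(2k/c_0)^{2k}$ arrays $t$. This list of arrays does not depend on $\theta$.

The law of $\sin\theta_{ab}$ has no atoms. So there is $c>0$ with $\Pr(|\sin\theta_{ab}-t|\le c)\le1/4$ for every real $t$. For small $c_0$, the last display forces at least half of the entries to be within $c$ of their targets. By Hoeffding's inequality, this has probability at most $e^{-k^2/8}$ for each array. A union bound proves the claim for $k\ge k_0$.

Now apply data processing to the indicator of success, under the joint law and under the product law of $(\theta,\widehat W)$. The success probability is at most $(I(\theta;\widehat W)+\log2)/(k^2/16)\le1/4$. ∎

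**Lemma C.2 (Privacy limits information).** Suppose that, given $\theta$, the records $X_i$ are independent and satisfy the following conditions.

- The likelihood of $X_i$ is a smooth function of a single row $a(i)$ of $\theta$.
- Its score $S_i\in\mathbb R^k$ with respect to that row has independent, centered, subgaussian coordinates with variance proxy $v$.
- The output $\widehat W$ depends on $\theta$ only through the records. Changing $X_i$ gives output laws with $D_{\varepsilon_i}\le\delta_i$.

Let $N_a$ be the number of records with $a(i)=a$. Then
$$I(\theta;\widehat W)\lesssim v\sum_aN_a\sum_{i:\,a(i)=a}\Big[(e^{\varepsilon_i}-1)^2+k\sqrt{\delta_i}\Big].$$

We use the lemma only for Bernoulli and Gaussian records, where differentiation under the integral is valid.

*Proof.* Fix $\theta$ and a row $a$. Sums below run over $i$ with $a(i)=a$. The score of the output with respect to row $a$ is $R(\widehat W)=\mathbb E[\sum_iS_i\mid\widehat W]$. Hence
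$$\mathcal J_a:=\mathbb E\|R(\widehat W)\|^2=\sum_i\mathbb E\,U_i,\qquad U_i:=\langle R(\widehat W),S_i\rangle .$$
Let $\widehat W'$ be the output after $X_i$ is replaced by an independent copy, and let $U'_i=\langle R(\widehat W'),S_i\rangle$. Then $\widehat W'$ is independent of $S_i$ and has the law of $\widehat W$. So $\mathbb EU'_i=0$ and $\mathbb E|U'_i|\le\sqrt{v\mathcal J_a}$.

Let $\mathsf P$ and $\mathsf P'$ be the laws of $U_i$ and $U'_i$. They satisfy $D_{\varepsilon_i}\le\delta_i$. As measures,
$$|\mathsf P-\mathsf P'|\le(e^{\varepsilon_i}-1)\mathsf P'+(\mathsf P-e^{\varepsilon_i}\mathsf P')_++(e^{-\varepsilon_i}\mathsf P'-\mathsf P)_+ .$$
The last two measures have mass at most $\delta_i$, and they are dominated by $\mathsf P$ and $\mathsf P'$ respectively. Cauchy–Schwarz gives
$$\mathbb EU_i\le(e^{\varepsilon_i}-1)\sqrt{v\mathcal J_a}+\sqrt{\delta_i}\,\big(\|U_i\|_{L_2}+\|U'_i\|_{L_2}\big).$$
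We have $\|S_i\|_{L_4}\lesssim\sqrt{kv}$, and so $\|R\|_{L_4}\lesssim N_a\sqrt{kv}$ by Jensen's inequality. Both $L_2$ norms are thus $O(N_akv)$. Sum over $i$ and solve for $\mathcal J_a$:
$$\mathcal J_a\lesssim vN_a\sum_i\Big[(e^{\varepsilon_i}-1)^2+k\sqrt{\delta_i}\Big].$$

The Gaussian log-Sobolev inequality states that $\mathrm{Ent}(g)\le\frac12\mathbb E[\|\nabla g\|^2/g]$ for smooth $g\ge0$. Apply it to the output density at each output value, as a function of $\theta$, and integrate over output values. This gives $I(\theta;\widehat W)\le\frac12\mathbb E_\theta\sum_a\mathcal J_a$. ∎

#### C.2.2 Proof of Theorem 3.5

We prove each of the three terms separately. The positions $x$ are independent of $\theta$, so $I(\theta;\widehat W)\le I(\theta;\widehat W\mid x)$. We may therefore apply Lemma C.2 for fixed positions and then average over them.

**The edge-noise term.** Take $W=W_\theta$ and $k=\lceil C(\varepsilon^2n^3)^{1/(4+2\alpha)}\rceil$. Then $k\lesssim n^{3/4}$.

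For each node with $x_i\in I_a$, let its record be its edges to the nodes in $[1/2,1]$. All other edges are fair coins, independent of $\theta$. Changing one record changes the edges of one node, so $\varepsilon_i=\varepsilon$ and $\delta_i=\delta$.

Coordinate $b$ of the score is a sum of independent centered terms of size $O(k^{-\alpha})$, one for each node in $J_b$. Except with probability $2ke^{-cn/k}$, every interval holds at most $n/k$ nodes. Then $N_a\le n/k$ and $v\lesssim k^{-2\alpha}n/k$. On the exceptional event the bound of Lemma C.2 is polynomial in $n$, so this event contributes $o(1)$.

Since $k\sqrt\delta\le\varepsilon^2$,
$$I(\theta;\widehat W)\lesssim\varepsilon^2n^3k^{-2-2\alpha}+o(1).$$
This is at most $k^2/100$ for large $C$. Lemma C.1 gives risk $\gtrsim k^{-2\alpha}\asymp(\varepsilon^2n^3)^{-\alpha/(2+\alpha)}$.

**The roughness term.** Set
$$N=\lceil(\varepsilon n)^{1/(3+2\alpha)}\rceil,\qquad k=\lceil CN^{2+2\alpha}\log n\rceil,\qquad \tau=\frac{c_0N^{-\alpha}}{10\sqrt{\log n}}.$$
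Then $kN\ge\varepsilon n$, and $k\le n$ for large $n$.

Place $N+1$ equally spaced knots in each $I_a$, including its endpoints. At knot $j$, draw an independent record $X_{aj}\sim\mathcal N(\theta_{a\cdot},\tau^2I_k)$. Let $f_{ab}$ interpolate the $b$-th coordinates of these records linearly, and define $W$ by (11).

With probability $1-o(1)$, every coordinate of every record is within $c_0N^{-\alpha}/2$ of its mean. On this event,
$$|f_{ab}(x)-f_{ab}(x')|\le N^{-\alpha}\min\{1,\,2kN|x-x'|\}\le(2k|x-x'|)^\alpha.$$
Hence $W\in\mathcal H_\alpha$, and also $\|W-W_\theta\|_\infty\le c_0k^{-\alpha}/2$.

Changing the record $i=(a,j)$ affects only the edges of the $n_i$ nodes that lie between the adjacent knots. By group privacy, we may take $\varepsilon_i=\varepsilon n_i$ and $\delta_i=n_ie^{\varepsilon n_i}\delta$.

The count $n_i$ is binomial with mean at most $n/(kN)\le1/\varepsilon$, so $\mathbb Ee^{2\varepsilon n_i}=O(1)$. It follows that $\mathbb E(e^{\varepsilon_i}-1)^2=O(1)$ and $k\,\mathbb E\sqrt{\delta_i}\lesssim k\sqrt{\delta/\varepsilon}\le1$. Lemma C.2 with $v=\tau^{-2}$ gives
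$$I(\theta;\widehat W)\lesssim kN^{2+2\alpha}\log n,$$
which is at most $k^2/100$ for large $C$.

By Lemma C.1, with probability at least $1/2$ we have both $W\in\mathcal H_\alpha$ and $\delta_2(\widehat W,W)\ge c_0k^{-\alpha}/2$. The risk is therefore $\gtrsim k^{-2\alpha}$, which is the first term of the theorem.

**The sampling term.** Let $\gamma=\max\{\alpha,1/2\}$. By the embedding theorem of Assouad (1983), there are $p$ and $\Phi:[0,1]\to\mathbb R^p$ with
$$\|\Phi(t)-\Phi(t')\|\asymp|t-t'|^\gamma.$$
For $\gamma=1$, take $\Phi(t)=t$. After restricting to the span of the image, choose points $t_1,\dots,t_p$ whose images form a basis.

Let $\mu$ put mass $2\cdot3^{-i}$ at $t_i$ and spread the remaining mass $3^{-p}$ uniformly on $[0,1]$. Obtain $\mu'$ by multiplying the uniform part by $1+h\,\mathrm{sign}(t-1/2)$, where $h=c/\sqrt n$.

The quantile functions $q,q'$ of $\mu,\mu'$ are Lipschitz, since both continuous parts have density bounded below. For a small constant $c'$, the graphon
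$$W(x,y)=\tfrac12+c'\langle\Phi(q(x)),\Phi(q(y))\rangle$$
belongs to $\mathcal H_\gamma\subseteq\mathcal H_\alpha$. So does the graphon $W'$ defined with $q'$. The two graph laws have KL divergence at most $n\,\mathrm{KL}(\mu'\|\mu)\lesssim c^2$. By Le Cam's two-point method, it remains to show that $\delta_2^2(W,W')\gtrsim h^{2\gamma}$.

Take any coupling $(\xi,\xi')$ of $\mu$ and $\mu'$. Put $X=\Phi(\xi)$ and $X'=\Phi(\xi')$, and let $(Y,Y')$ be an independent copy of this pair. The matrix $\Sigma=\mathbb EYY^\top$ is fixed and invertible. Projecting onto linear functions of $Y$ gives
$$\mathbb E\big(\langle X,Y\rangle-\langle X',Y'\rangle\big)^2\gtrsim\mathbb E\|X-MX'\|^2=:\rho^2,\qquad M=\Sigma^{-1}\mathbb E\,YY'^\top .$$
We may assume that $\rho$ is below a small constant, since otherwise we are done.

We claim that $\|M\Phi(t_i)-\Phi(t_i)\|\lesssim\rho$ for every $i$. Suppose this holds for all $j<i$. Then $M\Phi(t_j)$ is bounded away from $\Phi(t_i)$, so $\Pr(\xi=t_i,\ \xi'=t_j)\lesssim\rho^2$ for $j<i$. The mass of $\mu'$ outside $\{t_1,\dots,t_i\}$ is $3^{-i}$. Hence
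$$\Pr(\xi=\xi'=t_i)\ge2\cdot3^{-i}-3^{-i}-O(\rho^2)\ge3^{-i}/2,$$
which proves the claim for $i$.

Thus $\|M-I\|\lesssim\rho$. Since $2\gamma\ge1$, Jensen's inequality gives
$$\rho^2\gtrsim\mathbb E\|X-X'\|^2\gtrsim\mathbb E|\xi-\xi'|^{2\gamma}\ge|\mathbb E\xi-\mathbb E\xi'|^{2\gamma}\gtrsim h^{2\gamma}\asymp n^{-\gamma}.\qquad∎$$

## D Proofs for Section 4

**Privacy.** Feasibility of a pair $(U,z)$ depends only on $G[U]$, and it is preserved when a node is removed from $U$. So each score $f_t(B)$ has sensitivity one. Given the earlier outputs, each round is an $\varepsilon/T$-DP exponential mechanism. Composition gives $(\varepsilon,0)$-node-DP.

**The target matrix.** Condition on regular positions. Let $z^*$ divide the nodes, sorted by position, into $k$ consecutive groups of size $s$. Each group spans an interval of length at most $4/k$. Hence there is a symmetric matrix $Q$ with entries in $\{0,1/n,\dots,1\}$ such that $\|\Theta-Q_{z^*}\|_\infty\lesssim k^{-\alpha}$.

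Optimality of $\widehat\Theta^U$ gives
$$\|\widehat\Theta^U-Q_{z^*}\|_U^2\le2\langle A-Q_{z^*},\,\widehat\Theta^U-Q_{z^*}\rangle_U .$$
The difference $\widehat\Theta^U-Q_{z^*}$ lies in the span of the restriction of $Q_{z^*}$ and the block-constant matrices of one partition of $U$. There are at most $(k+1)^n$ such subspaces, each of dimension at most $k^2+1\le n+1$. By Lemma 2.2(b), with probability at least $1-e^{-n}$,
$$\|\widehat\Theta^U-Q_{z^*}\|_U\le n\eta_0\qquad\text{for every }U\subseteq[n].\tag{12}$$
Assume (12) from now on.

**The invariant.** We show that, with high probability, each $\mathcal C(B_j,m_j)$ contains a matrix $B^*$ with $\|B^*-Q\|_F\le kt_j$. This holds for $j=0$, because $Q\in\mathcal C(B_0,k)$.

Suppose it holds for $j-1$, and write $m=m_{j-1}$ and $t=t_{j-1}$. By (12), the pair $([n],z^*)$ shows that $f_{t+\eta_0}(B^*)=0$. Also,
$$\log|\mathcal C(B_{j-1},m)|\lesssim(m+1)k\log n .$$
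With probability at least $1-n^{-2}$, the exponential mechanism therefore returns $B_j$ with score $f\lesssim T(m+1)k\log n/\varepsilon$. For small enough $c$ in the definition of $k$, this gives
$$2(T+2)f/s\le(m+1)/4.\tag{13}$$

Let $(U,z)$ attain this score, and define
$$X_{aa'}=|\{i\in U:\ z^*_i=a,\ z_i=a'\}|/s .$$
The row and column sums of $X$ are at most one, and its entries total $k-f/s$. By (12) and the triangle inequality,
$$\sum_{a,a',b,b'}X_{aa'}X_{bb'}\big(Q_{ab}-(B_j)_{a'b'}\big)^2\le k^2(t+2\eta_0)^2.\tag{14}$$

The bipartite matching polytope is integral, so $X$ is the mean of a random partial matching. Draw two such matchings $\pi,\pi'$ independently. Their cost
$$\sum_{a\text{ matched by }\pi}\ \sum_{b\text{ matched by }\pi'}\big(Q_{ab}-(B_j)_{\pi(a)\pi'(b)}\big)^2$$
has expectation equal to the left side of (14). Their total number of unmatched indices $a,b$ has expectation $2f/s$.

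By Markov's inequality, the cost exceeds $(1+1/T)k^2(t+2\eta_0)^2$ with probability at most $T/(T+1)$. The unmatched count exceeds $2(T+2)f/s$ with probability at most $1/(T+2)$. These probabilities sum to less than one, so some pair avoids both events.

By (13), this pair leaves at most $m_j$ indices unmatched. Extend $\pi$ and $\pi'$ to permutations, apply them to the rows and columns of $B_j$, and overwrite the unmatched rows and columns with those of $Q$. The result lies in $\mathcal C(B_j,m_j)$ and is within $kt_j$ of $Q$. This proves the invariant.

**The last round.** We have $m_j\le m_{j-1}/2$, so $m_{T-1}=0$. Also $t_T\le2eT\eta_0$.

In round $T$, inequality (13) gives $f/s\le1/2$. The random partial matching is then perfect with probability at least $1/2$. So $X\ge X'/2$ entrywise for some doubly stochastic matrix $X'$.

Use $X'/k$ as a coupling of the steps. Since $Q$ is symmetric, symmetrizing $B_T$ does not increase the cost of this coupling. By (14),
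$$\delta_2^2(\widehat W,W_Q)\le4t_T^2=\widetilde O(k^{-2\alpha}+1/n).$$
Finally, $\delta_2(W_Q,W_\Theta)\lesssim k^{-\alpha}$, and Lemma 2.2(c) gives $\mathbb E\,\delta_2^2(W_\Theta,W)\lesssim n^{-\alpha}$. The failure events have total probability $O(1/n)$. The risk is thus $\widetilde O((\varepsilon n)^{-\alpha})$.

**Lower bound.** Take $W=W_\theta$ from Appendix C.2, with $\lceil C\sqrt{\varepsilon n}\rceil$ in place of $k$. By group privacy, the output law on any graph is at most $e^{\varepsilon n}$ times the output law on the empty graph. Hence $I(\theta;\widehat W)\le\varepsilon n$. For large $C$, Lemma C.1 applies and gives risk $\gtrsim(\varepsilon n)^{-\alpha}$. This completes the proof of Theorem 4.1. ∎
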